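\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{Which Moment Restrictions Survive Omitted Variables?\\
Cumulants and Symmetry in Simultaneous Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order cumulants can identify a linear simultaneous-equation model without instruments, even when omitted variables make its errors correlated. We ask which other moment restrictions can do so. Each error is an independent shifter with an unknown density plus any finite number of independent omitted variables. These have unknown loadings, and their laws have exponential moments and belong to a given class. We characterize all restrictions $\E g(X_1,\dots,X_m;\Lambda)=0$, with $g$ measurable and polynomially bounded, that hold throughout this model. They depend on the class only through the orders at which its cumulants vanish. For shifters with exponential moments, they identify $\Lambda$ up to scaling and permutation \emph{if and only if} every shifter has a nonzero cumulant at one of those orders.

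For sub-Gaussian or infinitely divisible omitted variables there is a dichotomy. If the class contains one asymmetric law, every restriction is a combination of off-diagonal cumulants, and similar tests have no power beyond their size. If all its laws are symmetric, exact sign-flip tests exist. For symmetric omitted variables and asymmetric shifters we construct, under regularity conditions, a $\sqrt n$-consistent estimator that needs two moments rather than six. It attains the semiparametric efficiency bound on a class of fat-tailed designs.
\end{abstract}

{\small\textbf{\textit{JEL:}} C12, C13, C14, C30}

\section{Introduction and Literature Review}

Means and covariances do not identify a linear simultaneous-equation model, and the instruments that would identify it are often missing. It has been known since \citet{geary} and \citet{reiersol} that departures from normality can take their place. With independent non-Gaussian errors, the structural matrix is identified up to scaling and permutation \citep{comon} and can be estimated efficiently \citep{chenbickel}. \citet{mz} and \citet{rsz} weaken independence but keep the errors uncorrelated.

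Omitted variables make the errors correlated. \citet{br} allow for some correlated noise, and \citet{jiang} shows that covariances can be left free if one higher-order cumulant tensor is diagonal with nonzero diagonal entries. Jiang's leading example is the composite error
\begin{equation}\label{eq:model}
\Lambda X=U,\qquad U=S+\sum_{\ell=1}^r\gamma_\ell e_\ell ,
\end{equation}
where $S$ holds one shifter for each equation and the $e_\ell$ are omitted variables. If the shifters are skewed and the omitted variables are symmetric, third cumulants identify $\Lambda$ whatever the number $r$ and the loadings $\gamma_\ell$. In an application to schooling, this amounts to assuming that ability is symmetrically distributed.

Two questions remain. Is an assumption of this kind necessary? If ability is skewed but its distribution is known exactly, one might hope to remove it with a moment function built for that distribution. And if symmetry does hold, are cumulants the best way to use it? They are sensitive to outliers, and their central limit theory requires six moments. Both questions call for a description of \emph{all} the moment restrictions of \eqref{eq:model}.

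Our first contribution is that description. Fix a class $\mathcal E$ of laws with exponential moments for the omitted variables. It may consist of a single law. Call a polynomially bounded function of finitely many observations \emph{valid} if it has mean zero for all shifter densities, all $r$ and all loadings. Theorem~\ref{thm:master} characterizes the valid functions and shows that they depend on $\mathcal E$ only through the set of orders at which its cumulants vanish. For shifters with exponential moments, Theorem~\ref{thm:id} deduces a converse to Jiang's theorem. The valid restrictions identify $\Lambda$ exactly when each shifter has a nonzero cumulant at an order where the omitted variables have none. For example, knowing that the omitted variables are exponential yields no nontrivial restriction at all.

Our second contribution is a dichotomy for sub-Gaussian or infinitely divisible omitted variables. If $\mathcal E$ contains an asymmetric law, every valid restriction is a combination of off-diagonal cumulants (Theorem~\ref{thm:skew}). No nontrivial bounded moment function and no nontrivial similar test then exists. If $\mathcal E$ contains only symmetric laws, a simple difference of residuals is centrally symmetric, and sign flips give exact tests (Theorem~\ref{thm:sym} and Corollary~\ref{cor:test}).

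Our third contribution is an estimator for symmetric omitted variables and asymmetric shifters. Under the regularity conditions of Assumption~\ref{ass:est}, which include only two moments, it is asymptotically normal. If no even cumulant is known to vanish, and the data have a density, all moments and a nonvanishing characteristic function, no estimator built from valid restrictions has a smaller asymptotic variance. On a class of designs that includes correlated Student $t$ omitted effects, it is efficient among all regular estimators (Theorem~\ref{thm:eff}).

The negative results concern equality restrictions that hold throughout the model. They do not assert that different matrices generate the same distribution, and they do not exclude arguments based on inequalities or on special shifter laws. It also matters that $r$ is unrestricted. When the number of omitted variables is bounded, further cumulant restrictions are available \citep{lsz,tramontano,nath}.

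The closest precedents for the characterization are \citet{mattner} and \citet{hoeffding}. Mattner shows that cumulants span the continuous functionals that are additive under convolution. We assume no additivity. Hoeffding describes the unbiased estimators of zero in families defined by finitely many linear moment constraints. Our families are generated by convolution, possibly from one law, and are not convex. The aim of finding every restriction that is free of nuisance parameters follows \citet{bonhomme}.

It is well known that symmetric noise preserves the phase of a Fourier transform up to sign. This fact is used by \citet{flusser} in image analysis, by \citet{dh} in deconvolution and by \citet{nbp} in errors-in-variables regression. What we add is that the phase restrictions are exhaustive, together with the efficiency bound. Our weighting scheme is that of \citet{cf}, which \citet{starck} applies to independent components. Efficiency with Gaussian measurement errors was settled by \citet{bickelritov}.

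\section{Preliminaries: Cumulants and Phases}

Let $\mathcal L$ be the space of complex functions $p$ on $\R^d$ such that
\[
\|p\|_q=\int(1+|u|)^q|p(u)|\,du<\infty\qquad\text{for every }q\ge0,
\]
and let $\mathcal P\subset\mathcal L$ be the set of probability densities. The transform $\phi_p(t)=\int e^{\ii t^\top u}p(u)\,du$ is smooth. If $\int p=1$, the cumulants of $p$ are
\[
\kappa_\alpha(p)=\ii^{-|\alpha|}\,\partial^\alpha\log\phi_p(0).
\]
The order of $\kappa_\alpha$ is $|\alpha|$, and $\kappa_\alpha$ is \emph{off-diagonal} if the multi-index $\alpha$ has at least two nonzero entries. We write $C_h$ for the tensor of cumulants of order $h$, and $\kappa_h$ for the $h$th cumulant of a scalar law.

A law has \emph{exponential moments} if its moment generating function is finite near zero. Its characteristic function is then real-analytic. The \emph{phase} of a random vector $Z$ is the continuous odd function $\im\log\phi_Z$, defined near the origin. A scalar variable is \emph{locally asymmetric} if its phase is not linear on any neighborhood of zero. A nonzero cumulant of any odd order $h\ge3$ is sufficient for this.

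We use three classical results.
\begin{enumerate}
\item If a characteristic function is the exponential of a polynomial, its law is Gaussian \citep{marc}.
\item If a sum of two independent variables is Gaussian, so is each summand \citep{cramer}.
\item A smooth symmetric function on $\R^m$ is a smooth function of the elementary symmetric polynomials \citep{glaeser}.
\end{enumerate}

\section{Baseline Model Setup}

We observe i.i.d.\ copies of $X\in\R^d$, $d\ge2$, generated by \eqref{eq:model}. Let $\mathcal E$ be a nonempty class of nondegenerate, mean-zero laws on $\R$ with exponential moments. It records what the researcher knows about the omitted variables.
\begin{itemize}
\item[A1)] \textbf{Invertibility:} $\Lambda$ has an inverse $A$.
\item[A2)] \textbf{Shifters:} $S_1,\dots,S_d$ are independent, and each has a density and moments of all orders.
\item[A3)] \textbf{Omitted variables:} $e_1,\dots,e_r$ are independent of each other and of $S$, with laws in $\mathcal E$. The number $r\ge0$ and the loadings $\gamma_\ell\in\R^d$ are unrestricted.
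\end{itemize}
Let $\mathcal M(\mathcal E)\subset\mathcal P$ be the set of densities of $U$ allowed by A2 and A3. The set of \emph{contaminated orders} is
\[
H=\{h\ge2:\ \kappa_h(\nu)\ne0\text{ for some }\nu\in\mathcal E\}.
\]
It always contains $2$. Here are four examples.
\begin{itemize}
\item \textbf{Gaussian measurement errors.} Here $H=\{2\}$.
\item \textbf{Symmetric ability.} If $\mathcal E$ consists of all symmetric laws with exponential moments, or of a single Laplace law, $H$ is the set of even orders.
\item \textbf{Zero skewness only.} If $\mathcal E$ is restricted only by $\kappa_3=0$, then $H$ contains every order except $3$.
\item \textbf{A known skewed law.} For a centered gamma or Poisson law, $H$ contains every order.
\end{itemize}

\begin{lemma}\label{lem:H}
Either $H=\{2\}$, or $H$ contains infinitely many even orders. If $\mathcal E$ contains an asymmetric law that is sub-Gaussian or infinitely divisible, then $H$ contains infinitely many odd orders.
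\end{lemma}

\begin{proof}
Suppose $e$ has finitely many nonzero even cumulants, and let $e'$ be an independent copy. Then $e-e'$ has finitely many nonzero cumulants, so it is Gaussian, and hence so is $e$. This proves the first claim.

Now suppose $e$ has finitely many nonzero odd cumulants. If $e$ is sub-Gaussian, $K(x)=\log\E e^{xe}$ is analytic on $\R$ and $0\le K(x)\le Cx^2$. The function $K(x)-K(-x)$ is a polynomial with no terms of degree below three, so it vanishes and $e$ is symmetric.

If $e$ is infinitely divisible with L\'evy measure $\Pi$, then $\kappa_h(e)=\int x^h\,\Pi(dx)$ for $h\ge3$. For large $N$, the finite measure $x^{2N}\Pi(dx)$ has exponential moments and zero odd moments, so it is symmetric. Hence $\Pi$ is symmetric, and so is $e$.
\end{proof}

\section{Identification Concept: Identification by Valid Moment Restrictions}

A \emph{kernel of growth $q$} is a measurable function $g:(\R^d)^m\to\R$, for some $m\ge1$, with $|g(u_1,\dots,u_m)|\le C\prod_i(1+|u_i|)^q$. Put
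\[
T_g(p)=\int g(u_1,\dots,u_m)\,p(u_1)\cdots p(u_m)\,du_1\cdots du_m .
\]
This functional is continuous in $\|\cdot\|_q$. Sums and products of such functionals have the same form on $\mathcal P$. They include moments, cumulants, rank correlations, distance covariances and real polynomials in the values of a characteristic function.

\begin{definition}
A kernel $g$ is \emph{valid} if $T_g=0$ on $\mathcal M(\mathcal E)$, and \emph{trivial} if $T_g=0$ on $\mathcal P$. The \emph{moment-identified set} $\mathcal I$ consists of the invertible matrices $B$ such that $\E g(BX_1,\dots,BX_m)=0$ for every valid $g$. The valid restrictions \emph{identify} $\Lambda$ if every $B\in\mathcal I$ is obtained by rescaling and permuting the rows of $\Lambda$.
\end{definition}

Working with residuals loses nothing. For a fixed invertible $B$, any function of the data and of $B$ is a function of $BX_1,\dots,BX_m$. Thus $\mathcal I$ is what remains after imposing every polynomially bounded moment condition that is correctly specified under A1--A3.

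\section{Identification}

\subsection{All Valid Restrictions}

Let $\mathcal R_H$ be the set of smooth functions $\rho:\R^d\to\mathbb C$ with $\rho(0)=1$ and the following properties.
\begin{itemize}
\item[R1)] The Taylor series of $\log\rho$ at zero contains only terms whose degrees lie in $H$.
\item[R2)] If $H$ has finitely many odd elements, then $\rho e^{-\varpi}$ is even, where the polynomial $\varpi$ is the odd part of that series.
\item[R3)] If $H=\{2\}$, then $\rho$ is the exponential of a quadratic form.
\end{itemize}
Call $p\in\mathcal L$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\phi_p(t)=\rho(t)\,\beta_1(t_1)\cdots\beta_d(t_d)
\end{equation}
for some $\rho\in\mathcal R_H$ and smooth complex functions $\beta_j$. None of these factors has to be a characteristic function.

The set $\mathcal R_H$ is closed under products. It contains $t\mapsto\phi_Z(\gamma^\top t)$ whenever $Z$ is centered, has exponential moments and has no nonzero cumulant outside $H$. Indeed, R2 and R3 then hold near zero and extend by analyticity. In particular, every density in $\mathcal M(\mathcal E)$ is admissible.

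We begin with an approximation lemma. Give $C^\infty((\R^d)^m)$ the topology of uniform convergence of all derivatives on compact sets. Write its argument as $(t^1,\dots,t^m)$. Let $\mathcal A$ be the closed complex algebra generated by the constants and the power sums
\[
\sum_{i=1}^m(\gamma^\top t^i)^h,\qquad \gamma\in\R^d,\ h\in H .
\]

\begin{lemma}\label{lem:approx}
If $\rho\in\mathcal R_H$, then $\rho(t^1)\cdots\rho(t^m)\in\mathcal A$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the closed linear space of smooth functions $f$ on $\R^d$ with $\sum_if(t^i)\in\mathcal A$. Powers of linear forms span the homogeneous polynomials, so $\mathcal F$ contains those of every degree in $H\cup\{0\}$. If $f\in\mathcal F$, then $\prod_ie^{f(t^i)}\in\mathcal A$, by the exponential series. This settles the case $H=\{2\}$.

Otherwise $H$ has infinitely many even elements, by Lemma~\ref{lem:H}. There are two cases. In case (a), $H$ also has infinitely many odd elements. In case (b) it does not, and after removing the factor $e^\varpi$ we may assume that $\rho$ is even. All functions below are taken to be even in case (b).

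We claim that $\mathcal F$ contains every smooth $f$ whose Taylor series at zero has only degrees in $H\cup\{0\}$. Fix $k$ and a ball centered at zero. By Lemma~\ref{lem:power} in the Appendix, $\mathcal F$ contains $f_0(\gamma^\top t)$ for every smooth $f_0$ on $\R$ that vanishes near zero. For $h>k$, the function $x^h$ is a $C^k$ limit of such $f_0$. Hence the $C^k$ closure of $\mathcal F$ on the ball contains all polynomials with no terms of degree at most $k$.

Now subtract from $f$ its Taylor polynomial of order $k$, which lies in $\mathcal F$. Approximate the remainder in $C^k$ by polynomials. Their terms of degree at most $k$ tend to zero and can be deleted. Since $k$ and the ball were arbitrary, the claim follows.

Finally let $f=\chi\log\rho$, where $\chi$ is an even cutoff with small support that equals one near zero. Then $f\in\mathcal F$, and $\rho_1=\rho e^{-f}$ equals one near zero. Every power of $\rho_1$ therefore lies in $\mathcal F$. By Newton's identities, $\prod_i\rho_1(t^i)$ is a polynomial in the sums $\sum_i\rho_1(t^i)^l$, so it lies in $\mathcal A$. Multiplying by $\prod_ie^{f(t^i)}$ completes the proof.
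\end{proof}

\begin{theorem}[All valid restrictions]\label{thm:master}
In the model A1--A3, a kernel $g$ is valid if and only if $T_g(p)=0$ for every admissible $p$. In particular, two classes $\mathcal E$ with the same contaminated orders have the same valid kernels.
\end{theorem}

\begin{proof}
Sufficiency holds because the densities in $\mathcal M(\mathcal E)$ are admissible. For necessity, let $g$ be valid. Since $g$ is polynomially bounded, there is a tempered distribution $D$ such that
\[
T_g(p)=D\bigl(\phi_p(t^1)\cdots\phi_p(t^m)\bigr)\qquad\text{for all Schwartz functions }p.
\]
For $\beta_1,\dots,\beta_d\in C_c^\infty(\R)$, define a continuous linear functional on $C^\infty((\R^d)^m)$ by
\[
L_\beta(F)=D\Bigl(F\prod_{i=1}^m\prod_{j=1}^d\beta_j(t^i_j)\Bigr).
\]

\emph{Step 1: $L_\beta$ vanishes on $\mathcal A$ when the $\beta_j$ are characteristic functions.} Such $\beta_j$ belong to Schwartz densities, which A2 allows as shifter laws. Take $\nu_1,\dots,\nu_r\in\mathcal E$ and loadings $s_\ell\gamma_\ell$ with $s_\ell\in\R$. Validity gives
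\begin{equation}\label{eq:valid}
L_\beta\Bigl(\prod_{\ell=1}^r\prod_{i=1}^m\phi_{\nu_\ell}(s_\ell\gamma_\ell^\top t^i)\Bigr)=0 .
\end{equation}
The $\ell$th factor is the characteristic function, evaluated at $s_\ell$, of
\[
Y_\ell=\sum_{i=1}^m(\gamma_\ell^\top t^i)\,e_{\ell i},\qquad e_{\ell1},\dots,e_{\ell m}\ \text{i.i.d.\ with law }\nu_\ell .
\]
Differentiating \eqref{eq:valid} at $s=0$ shows that $L_\beta$ annihilates every product $\prod_\ell\E Y_\ell^{h_\ell}$, viewed as a polynomial in $(t^1,\dots,t^m)$. The number $r\ge0$ is arbitrary and the pairs $(\nu_\ell,\gamma_\ell)$ may be repeated, so these products span an algebra with unit. Cumulants are polynomials in moments. The algebra therefore contains
\[
\kappa_h(Y_\ell)=\kappa_h(\nu_\ell)\sum_i(\gamma_\ell^\top t^i)^h ,
\]
and hence all the generators of $\mathcal A$. By continuity, $L_\beta=0$ on $\mathcal A$.

\emph{Step 2: the same holds for all $\beta_j\in C_c^\infty(\R)$.} Fix $F\in\mathcal A$. The map $\beta_j\mapsto L_\beta(F)$ is a continuous homogeneous polynomial. It vanishes on the convex cone of positive-definite test functions, and therefore on the complex span of that cone. The cone contains $w*\tilde w$ for every test function $w$, where $\tilde w(x)=\overline{w(-x)}$. By polarization its span contains all convolutions of two test functions, and these are dense in $C_c^\infty(\R)$. Apply this argument to $j=1,\dots,d$ in turn.

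\emph{Step 3.} Let $p$ satisfy \eqref{eq:adm}. Take $b\in C_c^\infty(\R)$ with $b(0)=1$, and define $p^{(\eps)}$ by
\begin{equation}\label{eq:smooth}
\phi_{p^{(\eps)}}(t)=\phi_p(t)\prod_jb(\eps t_j).
\end{equation}
Lemma~\ref{lem:approx} and Step~2, applied to the functions $\beta_j(x)b(\eps x)$, give $T_g(p^{(\eps)})=0$. The function $p^{(\eps)}$ is the convolution of $p$ with a Schwartz approximate identity, so $\|p^{(\eps)}-p\|_q\to0$. Hence $T_g(p)=0$.
\end{proof}

The proof exchanges the roles of observations and omitted variables. Across $m$ observations, one omitted variable produces a linear form in $m$ independent draws, with the frequencies as coefficients. Varying its loading reveals the power sums of those frequencies. The numerical value of $\kappa_h(\nu)$ only multiplies a power sum, so all that matters is whether it is zero.

\begin{remark}
Several further restrictions on the model would create no new valid kernels. One may require the shifters to be bounded and skewed, because such densities are dense in each norm $\|\cdot\|_q$. One may also confine $(\gamma_1,\dots,\gamma_r)$, for each $r$, to an open set with the origin in its closure, because Step~1 uses only derivatives at the origin. Thus it does not help to know the signs of the loadings, or that they are small.
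\end{remark}

We now obtain the converse to the cumulant approach. Call shifter $k$ \emph{visible} if $\kappa_h(S_k)\neq0$ for some order $h\ge3$ outside $H$.

\begin{theorem}[Necessary and sufficient condition]\label{thm:id}
Assume A1--A3, and let the shifters have exponential moments. An invertible matrix $B$ lies in $\mathcal I$ if and only if, for every visible $k$, column $k$ of $BA$ has exactly one nonzero entry. The valid restrictions therefore identify $\Lambda$ if and only if every shifter is visible.
\end{theorem}

\begin{proof}
Write $M=BA$, with columns $M_k$. Let $B\in\mathcal I$, and let $h\ge3$ lie outside $H$. The off-diagonal cumulants of order $h$ are valid restrictions, so $C_h(BX)=\sum_k\kappa_h(S_k)M_k^{\otimes h}$ is diagonal. Fixing its first two indices at $i\ne j$ gives
\[
\sum_k\kappa_h(S_k)M_{ik}M_{jk}\,M_k^{\otimes(h-2)}=0 .
\]
The tensors $M_k^{\otimes(h-2)}$ are linearly independent. Thus $M_{ik}M_{jk}=0$ whenever $\kappa_h(S_k)\ne0$.

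Conversely, suppose each visible column has one nonzero entry. In the characteristic function of $BX=MS+\sum_\ell M\gamma_\ell e_\ell$, a visible shifter contributes a function of one coordinate. The means contribute a product of such functions. Each centered invisible shifter and each omitted variable contributes an element of $\mathcal R_H$. The density of $BX$ is therefore admissible, and $B\in\mathcal I$ by Theorem~\ref{thm:master}.

If all shifters are visible, invertibility makes $M$ a scaled permutation matrix. If shifter $k$ is invisible, column $k$ is restricted only by invertibility.
\end{proof}

The sufficiency of visibility is essentially the result of \citet{jiang}, with the order allowed to differ across equations. Its necessity rests on Theorem~\ref{thm:master}.

\subsection{Explicit Forms and Exact Inference}

Theorem~\ref{thm:master} covers every class $\mathcal E$. It takes a more explicit form in the two cases of main interest.

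\paragraph{Case 1: Asymmetric omitted variables}

\begin{theorem}\label{thm:skew}
Suppose $H$ contains infinitely many odd orders. A kernel $g$ of growth $q$ is valid if and only if there are kernels $g_\alpha$ such that
\begin{equation}\label{eq:ideal}
T_g(p)=\sum_{\alpha\in\mathcal O}\kappa_\alpha(p)\,T_{g_\alpha}(p)\qquad\text{for all }p\in\mathcal P ,
\end{equation}
where $\mathcal O$ is the set of off-diagonal indices with $|\alpha|\le q$ and $|\alpha|\notin H$. In particular, every valid kernel of growth $q<3$ is trivial. If $H$ contains every order, all valid kernels are trivial.
\end{theorem}

\begin{proof}
The right side of \eqref{eq:ideal} vanishes on $\mathcal M(\mathcal E)$. Conversely, let $g$ be valid and put $N=\lfloor q\rfloor$.

First take any $p\in\mathcal L$ with $\int p=1$ and $\kappa_\alpha(p)=0$ for all $\alpha\in\mathcal O$. Let $K_N$ be the Taylor polynomial of $\log\phi_p$ of order $N$. With a cutoff $\chi$ equal to one near zero, define $p_\eps$ by
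\[
\phi_{p_\eps}(t)=\phi_p(t)+\chi(t/\eps)\bigl(e^{K_N(t)}-\phi_p(t)\bigr).
\]
Near zero this equals $e^{K_N}$. Put the diagonal terms of $K_N$ into the factors $\beta_j$. The remaining factor satisfies R1, and R2 and R3 are vacuous. So $p_\eps$ is admissible and $T_g(p_\eps)=0$.

The added term is $\eps^{N+1}w_\eps(t/\eps)$, where the functions $w_\eps$ have a common compact support and derivatives bounded uniformly in $\eps\le1$. Fourier inversion and scaling give $\|p_\eps-p\|_q=O(\eps^{N+1-q})$, which tends to zero. Hence $T_g(p)=0$.

Next choose bounded, compactly supported functions $v_\alpha$, $|\alpha|\le N$, with $\int u^{\alpha'}v_\alpha=\mathbf 1\{\alpha=\alpha'\}$ for $|\alpha'|\le N$. For a vector $c=(c_\alpha)_{1\le|\alpha|\le N}$, let $m_\alpha(c)$ be the polynomials that convert cumulants into moments. For $p\in\mathcal P$, the function
\[
p_c=p+\sum_{1\le|\alpha|\le N}\Bigl(m_\alpha(c)-\int u^\alpha p\Bigr)v_\alpha
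\]
integrates to one and has cumulants $c$. Now $T_g(p_c)$ is a polynomial in $c$ whose coefficients are kernel functionals of $p$. By the first part, it vanishes when $c_\alpha=0$ for all $\alpha\in\mathcal O$. Each of its monomials therefore contains one of these $c_\alpha$. Setting $c_\alpha=\kappa_\alpha(p)$ gives $p_c=p$ and proves \eqref{eq:ideal}. In the last two assertions, $\mathcal O$ is empty.
\end{proof}

In this case the sensitivity of cumulants to outliers cannot be repaired by a better choice of kernel. No trimmed or otherwise bounded version is both valid and informative.

\paragraph{Case 2: Symmetric omitted variables}

Take independent copies $U^0,\dots,U^d$ of the error vector. From each coordinate of $U^0$, subtract the same coordinate of a \emph{different} copy:
\begin{equation}\label{eq:W}
W=\bigl(U^0_1-U^1_1,\ U^0_2-U^2_2,\ \dots,\ U^0_d-U^d_d\bigr)^\top .
\end{equation}
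Suppose $U=S+\eta$, where $S$ has independent coordinates and $\eta$ is centrally symmetric and independent of $S$. Then
\begin{equation}\label{eq:phiW}
\phi_W(t)=\phi_U(t)\prod_j\phi_{U_j}(-t_j)=\phi_\eta(t)\prod_j|\phi_{S_j}(t_j)|^2\phi_{\eta_j}(t_j)
\end{equation}
is real. So $W$ and $-W$ have the same law, with no moment assumptions. Apart from vanishing even cumulants, this one fact exhausts the valid restrictions.

\begin{theorem}\label{thm:sym}
Suppose all laws in $\mathcal E$ are symmetric and at least one is non-Gaussian. Let $U$ have any density $p\in\mathcal P$ whose marginal characteristic functions have no zeros of infinite order. Then $T_g(p)=0$ for every valid $g$ if and only if $W$ is centrally symmetric and $C_h(U)$ is diagonal for every even order $h\notin H$.
\end{theorem}

\begin{proof}
The kernels $\sin(t^\top W)$ are valid by \eqref{eq:phiW}, and so are the off-diagonal cumulants of orders outside $H$. This proves necessity.

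For sufficiency, note that near a zero $x_0$ of finite order $l$ we have $\phi_{U_j}(x)=(x-x_0)^lv(x)$, with $v$ smooth and nonzero. So $\phi_{U_j}/\overline{\phi_{U_j}}$ extends to a smooth function $e^{2\ii\theta_j}$, where $\theta_j$ is real and odd. The function $R_j=\phi_{U_j}e^{-\ii\theta_j}$ is real and has isolated zeros.

Put $\rho(t)=\phi_U(t)\prod_je^{-\ii\theta_j(t_j)}$. Then $\phi_W=\rho\prod_jR_j$ is real, so $\rho$ is real on a dense set and hence everywhere. Since $\rho(-t)=\overline{\rho(t)}$, it is even. The Taylor series of $\log\rho$ consists of the even cumulants of $U$. Let $f_j$ be an even smooth function that agrees near zero with the restriction of $\log\rho$ to the $j$th axis. Then $\rho(t)\prod_je^{-f_j(t_j)}$ lies in $\mathcal R_H$, so $p$ is admissible and Theorem~\ref{thm:master} applies.
\end{proof}

Write $W(B)$ for the vector \eqref{eq:W} formed from the residuals $BX$. Its symmetry identifies $\Lambda$ even when no moments exist.

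\begin{lemma}\label{lem:symid}
Let $\Lambda X=S+\eta$, where $\Lambda$ is invertible, the $S_j$ are independent and locally asymmetric, and $\eta$ is centrally symmetric and independent of $S$. For invertible $B$, the vector $W(B)$ is centrally symmetric if and only if $BA$ is a scaled permutation matrix.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:phiW}. For necessity, let $M=BA$ and let $\theta_k$ be the phase of $S_k$. The phase of $BX$ is $\sum_k\theta_k(v_k)$, where $v=M^\top t$. If $W(B)$ is symmetric, this phase is a sum of functions of the single coordinates $t_j$ near zero. For $i\ne j$, apply $\partial_{t_i}\partial_{t_j}$ and then $\partial_{v_k}$ in the sense of distributions. The result is $M_{ik}M_{jk}\theta_k'''=0$ near zero. An odd function with zero third derivative is linear, so $M_{ik}M_{jk}=0$.
\end{proof}

\paragraph{Exact tests}

A possibly randomized test of $\Lambda=\Lambda_0$ is \emph{similar} at level $a\in(0,1)$ if it rejects with probability exactly $a$ whenever the density of $\Lambda_0X$ lies in $\mathcal M(\mathcal E)$.

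\begin{corollary}\label{cor:test}
Suppose each law in $\mathcal E$ is sub-Gaussian or infinitely divisible.
\begin{enumerate}
\item[(i)] If some law in $\mathcal E$ is asymmetric, then at every sample size, every similar test rejects with probability $a$ under every distribution of $X$ that has a density.
\item[(ii)] If all laws in $\mathcal E$ are symmetric, there are similar tests whose power tends to one whenever $W(\Lambda_0)$ is not centrally symmetric.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The test function minus $a$ is a bounded valid kernel. It is trivial by Lemma~\ref{lem:H} and Theorem~\ref{thm:skew}, and $\mathcal P$ is dense in $L^1$ among densities.

(ii) Split the sample into $N=\lfloor n/(d+1)\rfloor$ blocks, and form independent copies $W^1,\dots,W^N$ of $W(\Lambda_0)$. Let $\omega$ be the standard Gaussian measure on $\R^d$, and put
\[
Q_N=\int\Bigl(\frac1N\sum_{b=1}^N\sin(t^\top W^b)\Bigr)^2\omega(dt).
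\]
Under the null, the joint law of the $W^b$ is invariant to changes of their signs. The randomization test based on $Q_N$ thus has rejection probability exactly $a$ \citep[Theorem 15.2.1]{lr}. The mean of $Q_N$ over sign changes is at most $1/N$, so the critical value is at most $1/(aN)$. If $W(\Lambda_0)$ is asymmetric, $Q_N$ has a positive limit.
\end{proof}

Inverting the test in (ii) gives confidence sets with exact coverage, however weak the asymmetry of the shifters.

\section{Estimation}

We now turn to the symmetric case, where the valid restrictions go beyond cumulants. Normalize the diagonal of $\Lambda$ to one, and let $\lambda$ collect its other entries.

\subsection{Population Setup}

\begin{assumption}\label{ass:est}
\leavevmode
\begin{enumerate}
\item[(i)] The observations are i.i.d., $\E|X|^2<\infty$, and the conditions of Lemma~\ref{lem:symid} hold at $\lambda_0$.
\item[(ii)] The point $\lambda_0$ is interior to a compact set $\Theta$ of invertible matrices that contains no other row-rescaled permutation of $\Lambda_0$.
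\item[(iii)] With the law of $U$ held fixed, the law of $\Lambda^{-1}U$ is differentiable in quadratic mean at $\lambda_0$, with score $s$.
\end{enumerate}
\end{assumption}

Part (ii) is a labeling rule, such as sign restrictions on the slopes of supply and demand. Form $W(\Lambda)$ from independent observations $X^0,\dots,X^d$, and define
\[
\mu_t(\lambda)=\E\sin\bigl(t^\top W(\Lambda)\bigr),\qquad
\psi_t(x)=\sum_{i=0}^d\E\bigl[\sin\bigl(t^\top W(\Lambda_0)\bigr)\mid X^i=x\bigr].
\]
The function $\psi_t$ is bounded and has mean zero. Let $\mathcal S$ be the closed span of $\{\psi_t:t\in\R^d\}$ in $L^2(P_X)$. Let $s^*$ be the projection of $s$ on $\mathcal S$, and put
\[
I^*=\E[s^*s^{*\top}].
\]

\subsection{Sample Counterparts and the Estimator}

Let $\hat\phi$ be the empirical characteristic function of $X$, and let $\Lambda_j^\top$ be row $j$ of $\Lambda$. The sample analogue of $\mu_t$ is
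\[
\hat\mu_t(\lambda)=\im\Bigl\{\hat\phi(\Lambda^\top t)\prod_j\hat\phi(-t_j\Lambda_j)\Bigr\}.
\]
Regard functions of $t$ as elements of $L^2(\omega)$, with inner product $\langle\cdot,\cdot\rangle$ applied entrywise to vectors. The estimator has two steps.
\begin{enumerate}
\item Let $\tilde\lambda$ minimize $\|\hat\mu(\lambda)\|$ over $\Theta$. Put $\hat G=\partial_\lambda\hat\mu(\tilde\lambda)$. Compute $\hat\psi$ from the empirical distribution at $\tilde\lambda$, and form the operator $\hat\Omega=n^{-1}\sum_i\hat\psi(X_i)\otimes\hat\psi(X_i)$.
\item With $\hat w=(\hat\Omega+\tau_n)^{-1}\hat G$ and $\hat I=\langle\hat w,\hat G\rangle$, set
\[
\hat\lambda=\tilde\lambda-\hat I^{-1}\langle\hat w,\hat\mu(\tilde\lambda)\rangle .
\]
\end{enumerate}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let Assumption~\ref{ass:est} hold, and let $\tau_n\downarrow0$ with $n\tau_n^4\to\infty$. Then $I^*$ is nonsingular, $\hat I\to_pI^*$, and
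\[
\sqrt n(\hat\lambda-\lambda_0)=\frac1{\sqrt n}\sum_{i=1}^n(I^*)^{-1}s^*(X_i)+o_p(1)\ \xrightarrow{d}\ \mathcal N\bigl(0,(I^*)^{-1}\bigr).
\]
\end{theorem}

The proof is in Appendix~B.

\subsection{Efficiency}

For a valid kernel $g$, the influence function of its sample analogue is
\[
\dot g(x)=\sum_{i=1}^m\E\bigl[g(\Lambda_0X_1,\dots,\Lambda_0X_m)\mid X_i=x\bigr].
\]
A \emph{moment estimator} is an asymptotically linear estimator whose influence function $\zeta$ satisfies $\E[\zeta s^\top]=I$ and has entries in the closed span of the functions $\dot g$. The first condition expresses regularity in $\lambda$. Under the usual differentiability conditions, GMM estimators built from valid kernels have this form, whatever their weighting.

\begin{theorem}[Efficiency]\label{thm:eff}
Let Assumption~\ref{ass:est} hold, and suppose $\phi_U$ has no real zeros.
\begin{enumerate}
\item[(a)] Suppose $H$ is the set of even orders and $U$ has a density in $\mathcal P$. Then every moment estimator has asymptotic variance at least $(I^*)^{-1}$.
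\item[(b)] Suppose instead that, for some integer $k>d$:
\begin{itemize}
\item $\eta$ has a density lying between two positive multiples of $(1+|u|)^{-2k}$;
\item each $S_j$ has a positive continuous density and moments of all orders;
\item the derivatives of $\log\phi_U$ of orders $1,\dots,k$ are bounded, and the radial derivative of $\log|\phi_U|$ is at most a negative constant outside some ball.
\end{itemize}
Then $(I^*)^{-1}$ is the semiparametric efficiency bound in the model with unknown independent shifters and an unknown centrally symmetric $\eta$. The estimator $\hat\lambda$ attains it.
\end{enumerate}
\end{theorem}

The proof is in Appendix~C. The conditions in (b) hold for asymmetric Laplace shifters and a multivariate Student $t$ vector $\eta$ with $2k-d$ degrees of freedom and any nonsingular scale matrix. For two equations this includes four and six degrees of freedom, where sixth moments are infinite. We do not claim efficiency among all regular estimators outside the conditions in (b).

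\begin{remark}
Suppose only zero skewness is assumed, so that $H$ omits only the order $3$, and let the density $p$ of $U$ lie in $\mathcal M(\mathcal E)$. Differentiating \eqref{eq:ideal} at $p$ shows that each $\dot g$ is a linear combination of the influence functions of the off-diagonal third cumulants. For $d=2$ there are two such cumulants and two parameters, so all moment estimators are asymptotically equivalent. The eigenvector estimator of \citet{jiang} solves these two sample equations. With two equations, a moment estimator can therefore improve on it only by assuming more than zero skewness.
\end{remark}

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Approximation by Power Sums}

The next lemma is a differentiable Stone--Weierstrass statement, in the spirit of \citet{nachbin} and \citet{tougeron}. The set $H$ may be arbitrarily sparse. The main difficulty arises at points with zero coordinates, where high power sums degenerate.

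\begin{lemma}\label{lem:power}
Let $2\in H$, and let $f\in C^\infty(\R)$ vanish near zero. Assume that either
\begin{enumerate}
\item[(a)] $H$ contains infinitely many even and infinitely many odd integers; or
\item[(b)] $H$ contains infinitely many even integers and $f$ is even.
\end{enumerate}
Then $F(x)=\sum_{i=1}^mf(x_i)$ is a limit in $C^\infty(\R^m)$ of polynomials in the power sums $P_h(x)=\sum_ix_i^h$, $h\in H$.
\end{lemma}

\begin{proof}
We may take $f$ real. In case (b), discard the odd elements of $H$. Let $\mathcal G$ be the group of permutations of the coordinates in case (a), and of signed permutations in case (b).

Fix $k\ge2$. Let $\mathcal B$ be the set of real smooth functions that are limits of polynomials in the $P_h$, in $C^k$ on compact sets. It is enough to show that $F\in\mathcal B$. The set $\mathcal B$ is an algebra of $\mathcal G$-invariant functions. By polynomial approximation, it contains every smooth function of finitely many of its elements. Fix a smooth $c$ on $\R$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

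\emph{Step 1: exponential sums.} Let $a$ range over a finite set of nonzero reals, all positive in case (b), and let $Q_a$ be polynomials. Suppose $\sum_aQ_a(h)a^h=0$ for all large $h\in H$. We claim that every $Q_a$ is zero. Along even $h$, group the terms with the same $|a|$. The largest $|a|$ with a nonzero coefficient polynomial would dominate the sum. Hence $Q_a+Q_{-a}=0$, where a missing polynomial is read as zero. This settles case (b). In case (a), odd $h$ give $Q_a-Q_{-a}=0$ as well.

\emph{Step 2: localization.} By Step~1 with constant $Q_a$, the $P_h$ separate the orbits of $\mathcal G$. Let $V$ be an invariant open neighborhood of a point $x^0$. Since $P_2$ is proper, compactness gives a finite set $H_0\subset H$, containing $2$, such that
\[
\Delta=\sum_{h\in H_0}\bigl(P_h-P_h(x^0)\bigr)^2
\]
is bounded away from zero outside $V$. For small $\delta$, the function $c(\Delta/\delta)\in\mathcal B$ has compact support in $V$ and equals one at $x^0$.

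Consider the ideal $J=\{\chi\in\mathcal B:\chi F\in\mathcal B\}$, and let $Z$ be the set of common zeros of its elements. Any $\chi\in\mathcal B$ with compact support disjoint from $Z$ belongs to $J$. Indeed, some finite sum of squares $\chi_1\in J$ is bounded away from zero on that support. Then $\chi=\chi\,\iota(\chi_1)\,\chi_1$ for a smooth $\iota$ that equals $1/y$ on the relevant range.

If $Z$ is empty, then $c(P_2/N)F\in\mathcal B$ for every $N$, and so $F\in\mathcal B$. Suppose $Z$ is nonempty, and choose $x^0\in Z$ with the fewest zero coordinates. By invariance, we may assume that $x^0=(y^0,0)$, where the coordinates of $y^0\in\R^l$ are nonzero, and positive in case (b). Write $x=(y,z)$ accordingly. We have $l\ge1$, because $F$ vanishes near the origin.

\emph{Step 3: high power sums recover $y$.} Let $\sigma\in\R^l$ be the lower coefficients of the monic polynomial $\Pi(w)=\prod_{i\le l}(w-y_i)$. Each $P_h(y)$ is a polynomial in $\sigma$, equal to $(2\pi\ii)^{-1}\oint w^h\,\Pi'(w)/\Pi(w)\,dw$ over a large circle. At $y^0$, perturb $\Pi$ in a direction $\dot\Pi$ of degree less than $l$. Write
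\[
\dot\Pi/\Pi=\sum_{a}\sum_{j\ge0}c_{aj}(w-a)^{-j-1},
\]
where $a$ runs over the distinct coordinates of $y^0$. The derivative of $P_h$ in this direction is
\[
-\frac h{2\pi\ii}\oint w^{h-1}\frac{\dot\Pi(w)}{\Pi(w)}\,dw=-h\sum_{a,j}c_{aj}\binom{h-1}{j}a^{h-1-j}.
\]
By Step~1, this vanishes for all $h\in H$ above $k$ only if $\dot\Pi=0$. So there are $h_1,\dots,h_l\in H$, all greater than $k$, such that $\mathbf P=(P_{h_1},\dots,P_{h_l})$ is a locally invertible function of $\sigma$. By Glaeser's theorem and the inverse function theorem, there are smooth functions $\Psi,\Psi_2$ on $\R^l$ such that, for $y$ near $y^0$,
\[
\sum_{i\le l}f(y_i)=\Psi(\mathbf P(y)),\qquad |y|^2=\Psi_2(\mathbf P(y)).
\]

\emph{Step 4: the remaining coordinates.} Define two elements of $\mathcal B$:
\[
\tilde F(x)=\Psi(\mathbf P(x)),\qquad R(x)=P_2(x)-\Psi_2(\mathbf P(x)).
\]
Near $x^0$ we have $F(x)=\sum_{i\le l}f(y_i)$ and $\mathbf P(x)=\mathbf P(y)+\mathbf P(z)$. Hence $F-\tilde F$ and $R-|z|^2$ vanish on $\{z=0\}$ together with their derivatives up to order $k$. Choose a small neighborhood $V_0$ of $x^0$ on which this holds, the coordinates of $y$ are nonzero, and $|z|^2/2\le R\le2|z|^2$. By Step~2, take $\chi\in\mathcal B$ with compact support in $\mathcal GV_0$ and $\chi(x^0)=1$. With $c_\eps=c(R/\eps^2)$, write
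\[
\chi F=\chi(1-c_\eps)F+\chi c_\eps\tilde F+\chi c_\eps(F-\tilde F).
\]
Every point in the support of $\chi(1-c_\eps)$ has fewer zero coordinates than $x^0$, so it lies outside $Z$. The first term is therefore in $\mathcal B$, and so is the second.

By invariance it suffices to estimate the third term on $V_0$. On its support $|z|\le2\eps$, so $\nabla R=O(\eps)$. For $|\alpha|\le k$ it follows that
\[
\partial^\alpha c_\eps=O(\eps^{-|\alpha|}),\qquad \partial^\alpha(F-\tilde F)=O(\eps^{k+1-|\alpha|}).
\]
The third term thus has $C^k$ norm $O(\eps)$. Letting $\eps\to0$ gives $\chi F\in\mathcal B$. So $\chi\in J$ and $\chi(x^0)=1$, which contradicts $x^0\in Z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}

\paragraph{Rank.} Let $G=\partial_\lambda\mu(\lambda_0)$. Perturb $\Lambda_0$ in the direction $\Delta\Lambda_0$, and let $\theta_k$ be the phase of $S_k$. For small $t$, the derivative of $\mu_t$ is
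\[
\phi_W(t)\sum_{j\ne k}\Delta_{jk}\,t_j\bigl(\theta_k'(t_k)-\theta_k'(0)\bigr).
\]
Suppose this vanishes. Set all coordinates other than $t_j$ and $t_k$ to zero, and take the part that is odd in $t_j$. Since $\theta_k'$ is even and nonconstant, $\Delta_{jk}=0$. So $\Delta$ is diagonal, and the normalization forces $\Delta=0$. Thus $G$ has full column rank.

Define $K:L^2(P_X)\to L^2(\omega)$ by $(Ka)(t)=\E[a\psi_t]$. Then $\mathcal S=(\ker K)^\perp$, and $\Omega=\E[\psi\otimes\psi]=KK^*$. For every $\lambda$, the bounded kernel $\sin(t^\top W(\Lambda))$ has mean zero under the law of $\Lambda^{-1}U$. Differentiating this identity, using Assumption~\ref{ass:est}(iii), gives $G=-Ks=-Ks^*$. Hence $I^*$ is nonsingular.

\paragraph{Expansions.} Uniformly in $v$, we have $\E|\hat\phi(v)-\phi_X(v)|^4=O(n^{-2})$ and $\E|\nabla\hat\phi(v)-\nabla\phi_X(v)|^2=O(n^{-1})$. Put $\bar\psi=n^{-1}\sum_i\psi(X_i)$. Expanding the product that defines $\hat\mu$ and integrating over $t$ gives, in $L^2(\omega)$,
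\[
\hat\mu(\lambda_0)=\bar\psi+O_p(n^{-1}),\qquad \bar\psi=O_p(n^{-1/2}),\qquad \partial_\lambda\hat\mu(\lambda_0)=G+O_p(n^{-1/2}).
\]
The first two $\lambda$-derivatives of $\hat\mu_t$ are bounded by $C(1+|t|^2)(1+n^{-1}\sum_i|X_i|^2)$. So $\hat\mu\to_p\mu$ uniformly on $\Theta$, and $\tilde\lambda$ is consistent by Lemma~\ref{lem:symid}. By the rank condition, for some $c>0$,
\[
(c-o_p(1))\,|\tilde\lambda-\lambda_0|\le\|\hat\mu(\tilde\lambda)-\hat\mu(\lambda_0)\|\le2\|\hat\mu(\lambda_0)\|=O_p(n^{-1/2}).
\]
It follows that $\hat G=G+O_p(n^{-1/2})$ and
\begin{equation}\label{eq:exp}
\hat\mu(\tilde\lambda)=\bar\psi+\hat G(\tilde\lambda-\lambda_0)+O_p(n^{-1}).
\end{equation}
The same bounds give $n^{-1}\sum_i\|\hat\psi(X_i)-\psi(X_i)\|=O_p(n^{-1/2})$. Both $\hat\psi$ and $\psi$ are bounded by $d+1$, so $\|\hat\Omega-\Omega\|=O_p(n^{-1/2})$ in operator norm.

\paragraph{Weights.} Put $w_n=(\Omega+\tau_n)^{-1}G$. Then $\|w_n\|=O(\tau_n^{-1})$, and the resolvent identity gives $\|\hat w-w_n\|=O_p(\tau_n^{-2}n^{-1/2})=o_p(1)$. By the spectral theorem,
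\[
s_n:=-\langle w_n,\psi\rangle=(K^*K+\tau_n)^{-1}K^*Ks\ \longrightarrow\ s^*\qquad\text{in }L^2(P_X).
\]
Therefore $\hat I=\langle w_n,G\rangle+o_p(1)=\E[s_ns^\top]+o_p(1)\to_pI^*$. Substituting \eqref{eq:exp} into the definition of $\hat\lambda$ gives
\[
\sqrt n(\hat\lambda-\lambda_0)=\hat I^{-1}\frac1{\sqrt n}\sum_is_n(X_i)+o_p(1).
\]
The difference $s_n-s^*$ has mean zero and vanishing variance, so $s_n$ may be replaced by $s^*$. \qed

\section{Proof of Theorem~\ref{thm:eff}}

We work in the coordinates $U=\Lambda_0X$, with density $p$. For real $a\in L^2(P_U)$, define $v_a=\phi_{ap}/\phi_U$. Its real part is even and its imaginary part is odd. Let $\xi_j$ be the restriction of $\im v_a$ to the $j$th axis. From the definition of $\psi_t$,
\[
\E[a\psi_t]=\phi_W(t)\Bigl(\im v_a(t)-\sum_j\xi_j(t_j)\Bigr).
\]
Since $\phi_W$ has no zeros, every $a\perp\mathcal S$ satisfies
\begin{equation}\label{eq:split}
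v_a(t)=R(t)+\ii\sum_j\xi_j(t_j),\qquad R\text{ real and even}.
\end{equation}

\paragraph{Part (a).} Let $g$ be valid, and let $a\perp\mathcal S$ have mean zero. By Cauchy--Schwarz, $ap\in\mathcal L$, so $v_a$ is smooth and $R(0)=0$. The independent summands $S$ and $\eta$ inherit all moments from $U$. With $b$ as in \eqref{eq:smooth} and $\tau\in\R$, the function
\[
\phi_\eta(t)e^{\tau R(t)}\prod_j\phi_{S_j}(t_j)\,e^{\ii\tau\xi_j(t_j)}\,b(\eps t_j)
\]
is therefore the transform of an admissible Schwartz function. By Theorem~\ref{thm:master}, $T_g$ vanishes on that function.

Differentiating at $\tau=0$ shows that the derivative of $T_g$ at $p^{(\eps)}$ in the direction $(ap)^{(\eps)}$ is zero. Letting $\eps\to0$ gives $\E[\dot g\,a]=0$. Also $\E\dot g=mT_g(p)=0$, because $p$ is admissible. Hence $\dot g\in\mathcal S$.

The influence function $\zeta$ of a moment estimator thus has entries in $\mathcal S$. So $\E[\zeta s^{*\top}]=\E[\zeta s^\top]=I$, and
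\[
\Var(\zeta)-(I^*)^{-1}=\Var\bigl(\zeta-(I^*)^{-1}s^*\bigr)\ge0 .
\]

\paragraph{Part (b).} Multiply the densities of $\eta$ and $S_j$ by $1+\tau b_0$ and $1+\tau b_j$, where the $b$'s are bounded with mean zero and $b_0$ is even. The resulting score is $\E[b_0(\eta)+\sum_jb_j(S_j)\mid U]$. Let $\mathcal T$ be the closure of these nuisance scores. Changes in $\lambda$ act on root densities by strongly continuous isometries, so scores add along paths that also move $\lambda$. The nuisance paths keep $W$ symmetric, and hence $\mathcal T\perp\mathcal S$. We show that $\mathcal T$ contains every mean-zero $a\perp\mathcal S$.

Because $S$ has all moments, $p$ also lies between two positive multiples of $(1+|u|)^{-2k}$. By Plancherel's theorem, $\E a^2$ is comparable to the squared Sobolev norm of order $k$ of $\phi_Uv_a$. The bounds on the derivatives of $\log\phi_U$ then give
\begin{equation}\label{eq:norm}
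\E a^2\asymp\sum_{|\alpha|\le k}\int|\partial^\alpha v_a|^2\,|\phi_U|^2\,dt .
\end{equation}

Each term in \eqref{eq:split} has finite norm. This is clear for $R$. It is also clear for the derivatives of $\xi_j$ of orders $1,\dots,k$, which are partial derivatives of $\im v_a$. It remains to bound $\xi_j$ itself. Along any ray, the weight $w=|\phi_U|^2|t|^{d-1}$ satisfies $w'\le-cw$ beyond a fixed radius $r_0$. For any $C^1$ function $f$ on the ray, integration by parts gives
\[
c\int_{r_0}^{r_1}f^2w\le f(r_0)^2w(r_0)+2\int_{r_0}^{r_1}|ff'|\,w .
\]
Use $2|ff'|\le cf^2/2+2f'^2/c$, let $r_1\to\infty$, and integrate over directions. With $f=\xi_j(t_j)$ this shows that $\int\xi_j^2|\phi_U|^2<\infty$.

We may therefore treat the terms separately. By cutting off and mollifying in the norm \eqref{eq:norm}, we may assume that $R\in C_c^\infty(\R^d)$ and $\xi_j\in C_c^\infty(\R)$, with their parities unchanged.

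The function $\phi_\eta R$ is $C^k$ with compact support. It is the transform of an even real function $f_0$ with $\int f_0^2(1+|u|)^{2k}<\infty$. Let $p_\eta$ be the density of $\eta$. Then $b_0=f_0/p_\eta$ is even and square-integrable under $p_\eta$, and the term $R$ corresponds to $\E[b_0(\eta)\mid U]$. Truncating $b_0$ approximates this by bounded even functions of $\eta$.

The function $\ii\xi_j\phi_{S_j}$ is the transform of a real Schwartz function $f_j$. The term $\ii\xi_j$ corresponds to replacing the density of $S_j$ by $f_j$ in the convolution that defines $p$. Restrict $f_j$ to $[-N,N]$. By the weighted Young inequality, this changes the convolution by $o(1)$ in $L^2((1+|u|)^{2k}du)$ as $N\to\infty$. The restricted function is the density of $S_j$ times a bounded $b_j$, and so it corresponds to $\E[b_j(S_j)\mid U]$.

Subtracting means shows that $a\in\mathcal T$. Thus $\mathcal T$ is the orthogonal complement of $\mathcal S$ among mean-zero functions, and the efficient score is $s^*$. By Theorem~\ref{thm:clt}, $\hat\lambda$ is asymptotically linear with the efficient influence function. It is therefore regular and efficient \citep[Sections 25.3--25.4]{vdv}. \qed

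\begin{thebibliography}{99}\small

\bibitem[Bickel and Ritov(1987)]{bickelritov} Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. \emph{Annals of Statistics}, 15:513--540.

\bibitem[Bonhomme(2012)]{bonhomme} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80:1337--1385.

\bibitem[Bonhomme and Robin(2009)]{br} Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. \emph{Journal of Econometrics}, 149:12--25.

\bibitem[Carrasco and Florens(2000)]{cf} Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16:797--834.

\bibitem[Chen and Bickel(2006)]{chenbickel} Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. \emph{Annals of Statistics}, 34:2825--2855.

\bibitem[Comon(1994)]{comon} Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing}, 36:287--314.

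\bibitem[Cram\'er(1936)]{cramer} Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Mathematische Zeitschrift}, 41:405--414.

\bibitem[Delaigle and Hall(2016)]{dh} Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society B}, 78:231--252.

\bibitem[Flusser and Suk(1998)]{flusser} Flusser, J. and Suk, T. (1998). Degraded image analysis: an invariant approach. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 20:590--603.

\bibitem[Geary(1942)]{geary} Geary, R. C. (1942). Inherent relations between random variables. \emph{Proceedings of the Royal Irish Academy A}, 47:63--76.

\bibitem[Glaeser(1963)]{glaeser} Glaeser, G. (1963). Fonctions compos\'ees diff\'erentiables. \emph{Annals of Mathematics}, 77:193--209.

\bibitem[Hoeffding(1977)]{hoeffding} Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Annals of Statistics}, 5:278--291.

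\bibitem[Jiang(2025)]{jiang} Jiang, Z. (2025). Identification and estimation of simultaneous equation models using higher-order cumulant restrictions. arXiv:2501.06777.

\bibitem[Lehmann and Romano(2005)]{lr} Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd edition. Springer.

\bibitem[Lewbel et al.(2024)]{lsz} Lewbel, A., Schennach, S. M., and Zhang, L. (2024). Identification of a triangular two equation system without instruments. \emph{Journal of Business \& Economic Statistics}, 42:14--25.

\bibitem[Marcinkiewicz(1939)]{marc} Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Mathematische Zeitschrift}, 44:612--618.

\bibitem[Mattner(1999)]{mattner} Mattner, L. (1999). What are cumulants? \emph{Documenta Mathematica}, 4:601--622.

\bibitem[Mesters and Zwiernik(2024)]{mz} Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. \emph{Annals of Statistics}, 52. arXiv:2206.13668.

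\bibitem[Nachbin(1949)]{nachbin} Nachbin, L. (1949). Sur les alg\`ebres denses de fonctions diff\'erentiables sur une vari\'et\'e. \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 228:1549--1551.

\bibitem[Nath and Yuan(2026)]{nath} Nath, A. and Yuan, M. (2026). Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772.

\bibitem[Nghiem et al.(2020)]{nbp} Nghiem, L. H., Byrd, M. C., and Potgieter, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. \emph{Biometrika}, 107:841--856.

\bibitem[Reiers{\o}l(1950)]{reiersol} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18:375--389.

\bibitem[Ribot et al.(2025)]{rsz} Ribot, \'A., Seigal, A., and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

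\bibitem[Starck(2025)]{starck} Starck, V. (2025). Estimation of independent component analysis systems. arXiv:2511.04273.

\bibitem[Tougeron(1971)]{tougeron} Tougeron, J.-C. (1971). An extension of Whitney's spectral theorem. \emph{Publications Math\'ematiques de l'IH\'ES}, 40:139--148.

\bibitem[Tramontano et al.(2025)]{tramontano} Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M., and Kiyavash, N. (2025). Causal effect identification in lvLiNGAM from higher-order cumulants. arXiv:2506.05202.

\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
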